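# SELECTING A REPRESENTATION BEFORE A CONTROLLER CAN BE LEARNED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing which features to keep for a decision can take less data than learning to make the decision. We determine how much less, for quadratic costs and norm-bounded linear models observed in Gaussian noise of variance $1/n$. An encoder keeps $r$ of $d$ feature directions and is scored by the best controller that could later use it. With $p$ outputs, $m$ actions and $d\ll m\le p$, the minimax excess loss is a staircase with steps at $n_k=\sqrt{pm}\,(d/m)^{1/(2k+2)}$. For each fixed $k$ and $n_k\ll n\ll n_{k+1}$, it is asymptotic to the worst-case excess of a random encoder times $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$, where $\kappa$ is the largest allowed condition number of the action Hessian. Throughout this range, every fitted controller recovers a vanishing fraction of the available saving in the worst case. For square systems we prove the same kind of law for every bounded matrix map that respects direct sums and rotations. The step heights are then its errors of best approximation by noncommutative polynomials. This covers compression of exogenous features for infinite-horizon state feedback with unknown, possibly unstable dynamics and bounded Riccati solution. Adaptive probing and compression of the feedback state are not treated.

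## 1 INTRODUCTION

When a forecast feeds a quadratic decision, the best low-dimensional encoder is a leading eigenspace of a decision-weighted Gram matrix (Cheng et al., 2021). The weights depend on how actions affect outputs, and this is usually learned too. Anonymous (2026) studies that situation and certifies the plug-in compressor. Two questions remain there. The certificate has a remainder that grows with the number of outputs, and no lower bound says what growth is necessary. The lower bound for choosing an encoder concerns a $2\times2$ system and leaves dimension dependence open.

Both are parts of a basic question about decision-sensitive representations: *must we know how to act before we can know which features matter for acting?* The usual procedure suggests that we must, since it compresses a fitted controller. We show that the two tasks need polynomially different amounts of data, and we compute the minimax loss of selection, including its leading constant.

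There are three contributions. All assume bounded models, Gaussian calibration noise, and a feature dimension that is small relative to the action dimension.

1. We find the minimax selection loss for one quadratic decision with at least as many outputs as actions (Theorem 1). The thresholds are sharp up to constant factors jointly in $p,m,d$, and the loss between them is asymptotically exact at every rank.
2. We show that all these thresholds lie below the one at which a useful controller can be fitted (Theorem 4).
3. We prove a general minimax law for functions of several unknown, noncommuting square matrices (Theorem 5). It applies to the Riccati map of closed-loop control (Corollary 6).

Estimating a scalar by polynomial approximation, before the model is learnable, is an established idea (Lepski et al., 1999; Kong & Valiant, 2018). The main new tool is a converse for subspaces (Theorem 3): below the corresponding threshold, no procedure can separate feature directions whose low-order noncommutative moments agree.

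## 2 SELECTION LOSS AND CALIBRATION PRECISION

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle U,V\rangle=\operatorname{tr}(U^\top V)$. Let $x\sim N(0,I_d)$. An action $u$ costs

$$\|Dx+Bu\|^2+\|u\|^2,\qquad D\in\mathbb R^{p\times d},\quad B\in\mathbb R^{p\times m}.$$

Put $H_B=I+B^\top B$. The optimal controller is $u=-T_*x$, where $T_*=H_B^{-1}B^\top D$.

An encoder is an element $P$ of the set $\mathcal P_r$ of rank-$r$ orthoprojectors on $\mathbb R^d$, with $1\le r<d$. The best controller that sees only $Px$ pays an extra $\operatorname{tr}(L(I-P))$, where

$$L=D^\top BH_B^{-1}B^\top D=D^\top\varphi(BB^\top)D,\qquad \varphi(t)=\frac t{1+t}.\tag{1}$$

Following Anonymous (2026, Section 4.1), we score an encoder by its *selection excess*

$$\mathcal E(L,P)=\max_{P'\in\mathcal P_r}\langle L,P'-P\rangle .\tag{2}$$

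This is the avoidable loss that no later improvement of the controller can repair once the encoder is frozen. Its natural scale is

$$\nu=r(d-r)/d .$$

**Data.** A matrix is *observed at precision $n$* if independent $N(0,1/n)$ noise is added to each entry. Least squares has this law under an orthogonal reset design with Gram matrix $nI$ and unit noise. An example is $n$ unit probes of each input coordinate. Other fixed noise scales change only the constant $C_0$ in the theorems below.

For $\beta>0$, let $\Theta_\beta=\{(B,D):\|B\|^2\le\beta,\ \|D\|\le1\}$. The minimax selection excess is

$$\mathfrak M=\inf_{\widehat P}\ \sup_{(B,D)\in\Theta_\beta}\mathbb E\,\mathcal E(L,\widehat P).$$

The infimum is over all randomized rules that observe $(B,D)$ at precision $n$.

## 3 THE EXACT COST OF SELECTION WITH MANY OUTPUTS

Define

$$\omega=\frac\beta{1+\beta},\qquad q=\frac{\sqrt{1+\beta}-1}{\sqrt{1+\beta}+1},\qquad n_k=\sqrt{pm}\left(\frac dm\right)^{1/(2k+2)}.\tag{3}$$

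A uniformly random encoder has worst-case excess $\nu\omega$. The number $q$ is the convergence factor of conjugate gradients at condition number $\kappa=1+\beta$.

**Theorem 1 (Selection staircase).** *Fix $\beta>0$, an integer $k\ge0$ and $\eta>0$. There is $C_0=C_0(\beta,k,\eta)$ such that, whenever $1\le r<d$ and $C_0d\le m\le p$:*

*(i) if $n\ge C_0n_k$, then $\mathfrak M\le\nu(\omega q^k+\eta)$;*

*(ii) if $n\le n_{k+1}/C_0$, then $\mathfrak M\ge\nu(\omega q^k-\eta)$. This holds even over systems with gap $\lambda_r(L)-\lambda_{r+1}(L)\ge\omega q^k-\eta$.*

*In particular, along any sequence with $m\le p$, $n/n_k\to\infty$ and $n/n_{k+1}\to0$,*

$$\mathfrak M=(1+o(1))\,\frac{r(d-r)}d\,\frac\beta{1+\beta}\,q^k .\tag{4}$$

Between two thresholds, even a polynomial increase in the data leaves the leading minimax loss unchanged. Table 1 shows an example.

*Table 1: Limiting minimax excess relative to a random encoder, for $\beta=3$, $m=p$ and fixed $d$.*

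| Precision | $\mathfrak M/(\nu\omega)$ |
|---|---|
| $n\ll p^{3/4}$ | $1$ |
| $p^{3/4}\ll n\ll p^{5/6}$ | $1/3$ |
| $p^{5/6}\ll n\ll p^{7/8}$ | $1/9$ |
| $p^{7/8}\ll n\ll p^{9/10}$ | $1/27$ |

The rule attaining (4) never fits a controller. It replaces $\varphi$ in (1) by its best degree-$k$ approximation and forms an unbiased estimate $\widehat L$ of the resulting $d\times d$ matrix. The standard bound for the top eigenspace of $\widehat L$ has $\min(r,d-r)$ in place of $\nu$. The following randomization recovers the exact constant.

Let $\mathcal F_r=\{\Xi:0\preceq\Xi\preceq I,\ \operatorname{tr}\Xi=r\}$, the convex hull of $\mathcal P_r$.

**Proposition 2 (Selection from a biased Gram estimate).** *For symmetric $\widehat L$ and $e>0$, let*

$$\Xi=\arg\max_{\Xi'\in\mathcal F_r}\Big\{\langle\widehat L,\Xi'\rangle+\frac{2er^2}{d^2}\log\det\Xi'\Big\}.\tag{5}$$

*Draw $\widehat P\in\mathcal P_r$ with mean $\Xi$. Then, for every symmetric $L$,*

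$$\mathbb E\,\mathcal E(L,\widehat P)\le2\nu e+4\nu\big(\|\widehat L-L\|-e\big)_+ .$$

Appendices A.2 and A.3 prove the proposition and the upper bound.

## 4 WHAT THE SAME DATA CANNOT REVEAL

### 4.1 MATCHED MOMENTS HIDE A SUBSPACE

Fix a tuple $X^0=(X^0_1,\dots,X^0_g)$ of real $\ell\times\ell$ matrices. A *word* $w(X^0)$ is a product of these matrices and their transposes. The empty word is $I$ and has length zero. Vectors $v_+,v_-\in\mathbb R^\ell$ *match below order $j$* if

$$v_+^\top w(X^0)v_+=v_-^\top w(X^0)v_-\quad\text{for every word of length less than }j.\tag{6}$$

For $j=0$ there is no condition.

Let $N=\ell N_0$. Draw independently a Haar matrix $O\in O(N)$, a uniform $P\in\mathcal P_r$, and $G\in\mathbb R^{N_0\times d}$ with independent $N(0,1/N_0)$ entries. Set

$$X_i=O(X_i^0\otimes I_{N_0})O^\top,\qquad D=O\big[(v_+\otimes G)P+(v_-\otimes G)(I-P)\big].\tag{7}$$

Features in the range of $P$ then behave like $v_+$, and the others like $v_-$.

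**Theorem 3 (Hidden subspace).** *Assume (6), $d\le N$ and $\rho=n/N\le1$. Every encoder $\widehat P$ computed from an observation of $(X,D)$ at precision $n$ satisfies*

$$\mathbb E\langle\widehat P,P\rangle\le\frac{r^2}d+C\nu\sqrt{\frac Nd\,\rho^{\,j+2}+\rho^2},\tag{8}$$

*where $C$ depends only on $X^0$, $v_\pm$ and $j$.*

A blind guess has overlap $r^2/d$. The theorem places no computational or degree restriction on the rule. Its proof, in Appendix A.4, integrates by parts on the space of encoders, on the Gaussian noise, and on the hidden rotation. In the last step, each matched order reduces the relevant posterior mean by a factor $\sqrt\rho$.

Theorem 3 concerns square matrices. Appendix A.6 shows how a square experiment at precision of order $n^2/p$ can simulate one with $p$ outputs at precision $n$. This gives Theorem 1(ii).

### 4.2 ACTING REQUIRES MORE DATA

Relative to $u=0$, the controller $u=-Tx$ saves

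$$\mathcal V(T)=2\langle T,B^\top D\rangle-\operatorname{tr}(T^\top H_BT).$$

The largest possible saving is $\mathcal V(T_*)=\operatorname{tr}L$.

**Theorem 4 (Threshold for acting).** *Fix $\beta,\eta>0$. There is $C_0$ such that, whenever $1\le r<d$ and $C_0d\le m\le p$:*

*(i) If $n\le\sqrt{pm}/C_0$, then for every $P\in\mathcal P_r$ and every rule $\widehat T$, some system in $\Theta_\beta$ has $\|L-\omega P\|\le\eta$ and $\mathbb E\,\mathcal V(\widehat T)\le\eta r$.*

*(ii) If $n\ge C_0\sqrt{pm}$, some rule has $\mathbb E\|H_B^{1/2}(\widehat T-T_*)\|^2\le\eta$ throughout $\Theta_\beta$.*

In (i), the available saving is at least $(\omega-\eta)r$, and the rule may even be told $P$. It still recovers almost none of that saving. On the same systems, the encoder of Theorem 1 retains essentially a fraction $1-q^k$ of it, or more, once $n\gg n_k$. For fixed $k$, the two data requirements differ by the factor $(m/d)^{1/(2k+2)}$.

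## 5 LEARNED DYNAMICS AND FEEDBACK

With unknown dynamics, the decision weight depends on several matrices that do not commute. It is no longer a function of one spectrum. We treat all such weights together.

A *system of size $p$* is a tuple $X$ of $g$ real $p\times p$ matrices. Let $\mathcal C$ be a class of systems of varying sizes, and let $F(X)$ be a symmetric matrix of the same size as $X$. Call $(\mathcal C,F)$ *admissible* if:

- $\|X_i\|$ and $\|F(X)\|$ are bounded on $\mathcal C$, and $\mathcal C$ contains a system of size one;
- $\mathcal C$ is closed under direct sums, and $F(X\oplus X')=F(X)\oplus F(X')$;
- $\mathcal C$ is closed under orthogonal conjugation, and $F(OXO^\top)=OF(X)O^\top$.

No continuity is assumed. Define

$$E_k=\inf_Q\ \sup_{X\in\mathcal C}\|F(X)-Q(X)\|,\qquad \bar n_k=p\,(d/p)^{1/(k+2)},\tag{9}$$

where $Q$ ranges over real linear combinations of words of length at most $k$. Let $\mathfrak M_F$ be the minimax selection excess for $L=D^\top F(X)D$. The supremum is over $X\in\mathcal C$ of size $p$ and $D\in\mathbb R^{p\times d}$ with $\|D\|\le1$, and both are observed at precision $n$.

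**Theorem 5 (General selection law).** *Fix an admissible pair, an integer $k\ge0$ and $\eta>0$. There is $C_0$ such that, whenever $1\le r<d$ and $C_0d\le p$:*

*(i) if $n\ge C_0\bar n_k$, then $\mathfrak M_F\le\nu(2E_k+\eta)$;*

*(ii) if $n\le\bar n_{k+1}/C_0$, then $\mathfrak M_F\ge\nu(2E_k-\eta)$.*

**Closed-loop control.** Consider

$$z_{t+1}=Az_t+Bu_t+Dx_t,\qquad z_t,u_t\in\mathbb R^p,$$

with independent $x_t\sim N(0,I_d)$. The objective is the long-run average of $\mathbb E(\|z_{t+1}\|^2+\|u_t\|^2)$. The controller sees the states and the encoded features $Px_t$ up to time $t$. For stabilizable $(A,B)$, let $S$ be the stabilizing solution of

$$S=I+A^\top(S-F)A,\qquad F=F(A,B)=SB(I+B^\top SB)^{-1}B^\top S.\tag{10}$$

Encoding raises the optimal average cost by exactly $\operatorname{tr}(L(I-P))$, with $L=D^\top FD$ (Appendix A.8). Setting $A=0$ recovers (1).

**Corollary 6 (Encoders for unknown feedback systems).** *Fix $a\ge0$, $\beta>0$ and $\bar s\ge1$. The stabilizable pairs with $\|A\|\le a$, $\|B\|^2\le\beta$ and $\|S\|\le\bar s$ form an admissible class for (10). There are $C,c>0$, depending only on $a,\beta,\bar s$, such that*

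$$\omega q^{\lfloor k/2\rfloor}\le2E_k\le Ce^{-ck}.\tag{11}$$

*Fix $\epsilon\in(0,2E_0)$ different from every $2E_k$, and let $k$ be the least integer with $2E_k<\epsilon$. For $p/d$ sufficiently large, the precision necessary and sufficient for $\mathfrak M_F\le\epsilon\nu$ is*

$$\Theta\big(p^{1-1/(k+2)}\,d^{1/(k+2)}\big).$$

*The implied constants depend only on $a,\beta,\bar s,\epsilon$, and $k=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

The class contains open-loop unstable systems when $a>1$ and $\bar s$ is large. It also contains $A=0$, where adding linear state feedback to $u_t=-Tx_t$ cannot lower the cost. By Theorem 4, fitting a useful linear feedback law therefore requires precision of order at least $p$.

## 6 INTERPRETATION AND LIMITATIONS

**Why selection is easier.** A controller must name directions in the $m$-dimensional action space. An encoder needs only $L$, which is unchanged by rotations of the actions and outputs. Low-order approximations to $L$ become estimable while those rotations are still hidden.

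**Outputs and gaps.** Every threshold in Theorem 1 is proportional to $\sqrt p$. Over $\Theta_\beta$, noisy outputs thus have an unavoidable cost. A constant population gap does not remove it. On the hard instances the gap is close to $\omega q^k$, yet every encoder is essentially blind until $n$ reaches order $n_{k+1}$.

**Scope.** The results are worst-case statements for known norm bounds and known isotropic Gaussian noise. They do not cover sparse structure, adaptive probing or a single dependent trajectory. The order $k$ is fixed, and we do not determine the exact loss within a constant factor of a threshold. For the Riccati map, $E_k$ is characterized and bounded but not evaluated in closed form. In closed loop, only the exogenous features are compressed. Selection excess measures the quality of a frozen interface, and realizing its value still requires a controller.

**Conclusion.** In these models, the minimax loss of choosing a representation is an error of best polynomial approximation, at a degree set by the data. For quadratic decisions with $d\ll m$, any fixed accuracy is reached before a useful controller can be guaranteed.

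## A PROOFS AND CONSTRUCTIONS

### A.1 CONVENTIONS AND STANDARD FACTS

Constants never depend on $p,m,d,r,N$ or $n$. In each theorem with a tolerance $\eta$, we first choose a small $\delta\in(0,1/4)$ and then a large $C_0$. The constant in an expression $C\delta$ does not depend on $\delta$.

For a standard Gaussian $a\times b$ matrix $Z$, we use the following facts (Vershynin, 2018).

- **(G1)** Every fixed moment of $\|Z\|/(\sqrt a+\sqrt b)$ is bounded. If $U,V$ are fixed and have at most $s$ columns, then $\mathbb E\|U^\top ZV\|\le2\sqrt s\,\|U\|\|V\|$.
- **(G2)** If $a\ge C_\delta b$, then $\|Z^\top Z/a-I\|\le\delta$ with probability at least $1-\delta$.

An observation at precision $n$ can be *split* into $j$ independent observations at precision $n/j$. Draw independent Gaussian matrices $Z_1,\dots,Z_j$ with entry variance $j/n$, and add $Z_i-j^{-1}\sum_lZ_l$ to the observation. Precision can also be lowered by adding noise.

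Chebyshev's formula (Achieser, 1956) states that, for $b>1$, the best degree-$k$ uniform approximation of $1/(x+b)$ on $[-1,1]$ has error $(b-\sqrt{b^2-1})^k/(b^2-1)$. Substituting $t=\beta(1+x)/2$ and $b=1+2/\beta$ gives

$$\min_{\deg Q\le k}\ \max_{0\le t\le\beta}|\varphi(t)-Q(t)|=\tfrac12\,\omega q^k.\tag{12}$$

Finally, the triangle inequality applied to $\Xi,\Xi'$ and to $I-\Xi,I-\Xi'$ gives

$$\|\Xi-\Xi'\|_*\le2\min(r,d-r)\le4\nu\qquad(\Xi,\Xi'\in\mathcal F_r).\tag{13}$$

### A.2 PROOF OF PROPOSITION 2

The maximizer $\Xi$ is positive definite. Its eigenvalue vector is a convex combination of zero–one vectors with $r$ ones, so the required $\widehat P$ exists.

Let $P=VV^\top\in\mathcal P_r$ with $V^\top V=I_r$, and put $R=(V^\top\Xi^{-1}V)^{-1}\preceq I$. The matrix $\Xi^{-1/2}VRV^\top\Xi^{-1/2}$ is an orthoprojector, so $VRV^\top\preceq\Xi$. Hence $P-\Xi\preceq V(I-R)V^\top$, and the right side is positive semidefinite. Since $P-\Xi$ has trace zero,

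$$\tfrac12\|P-\Xi\|_*=\operatorname{tr}(P-\Xi)_+\le r-\operatorname{tr}R\le r-\frac{r^2}{\langle\Xi^{-1},P\rangle}\le\nu+\frac{r^2}{d^2}\langle\Xi^{-1},P-\Xi\rangle .$$

The last two steps use $\operatorname{tr}R\,\operatorname{tr}R^{-1}\ge r^2$ and $1/x\ge2/d-x/d^2$.

First-order optimality in (5) gives $\langle\widehat L+2er^2d^{-2}\Xi^{-1},P-\Xi\rangle\le0$. Therefore

$$\langle\widehat L,P-\Xi\rangle+e\|P-\Xi\|_*\le2\nu e.$$

Take $P$ optimal for $L$, bound $\langle L-\widehat L,P-\Xi\rangle$ by $\|L-\widehat L\|\|P-\Xi\|_*$, and apply (13). □

### A.3 UPPER BOUNDS: THEOREMS 1(i) AND 5(i)

Suppose a $d\times d$ matrix is a product $M_0\cdots M_i$ of bounded factors with independent estimates $\widehat M_l$. Then

$$\widehat M_0\cdots\widehat M_i-M_0\cdots M_i=\sum_{l=0}^i(M_0\cdots M_{l-1})(\widehat M_l-M_l)(\widehat M_{l+1}\cdots\widehat M_i).\tag{14}$$

In each summand the left factor has $d$ rows and the right factor has $d$ columns. Both are independent of the middle factor.

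**Theorem 5(i).** Fix $Q$ of degree at most $k$ with $\sup_{\mathcal C}\|F-Q\|\le E_k+\delta$. For each word $w$ in $Q$, estimate $D^\top w(X)D$ using a different split of the data for each of its at most $k+2$ factors. Sum and symmetrize to obtain $\widehat L$. We may take $Q(X)$ symmetric. By (14) and (G1),

$$\mathbb E\|\widehat L-D^\top Q(X)D\|\le C_Q\sqrt{\frac dn}\Big(1+\sqrt{\frac pn}\Big)^{k+1}\le C_Q'\Big[\sqrt{\frac dn}+\Big(\frac{\bar n_k}n\Big)^{(k+2)/2}\Big].$$

Since $\bar n_k\ge d$, this is at most $\delta$ for large $C_0$. Proposition 2 with $e=E_k+\delta$ gives excess at most $\nu(2E_k+6\delta)$.

**Theorem 1(i).** Let $\Lambda=[B,D]$, and let $\widehat\Lambda_1=\Lambda+Z_1$ and $\widehat\Lambda_2=\Lambda+Z_2$ be two of $2k+2$ splits. Then

$$\widehat\Lambda_1^\top\widehat\Lambda_2-\Lambda^\top\Lambda=Z_1^\top\Lambda+\widehat\Lambda_1^\top Z_2 .$$

By (G1), for fixed $U,V$ with at most $s$ columns,

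$$\mathbb E\|U^\top(\widehat\Lambda_1^\top\widehat\Lambda_2-\Lambda^\top\Lambda)V\|\le Ce_s\|U\|\|V\|,\qquad e_s=\sqrt{\frac sn}+\frac{\sqrt{ps}}n.\tag{15}$$

The matrix $D^\top(BB^\top)^iD$ is a product of $i+1$ blocks of $\Lambda^\top\Lambda$. Estimate each block from its own pair of splits. With $Q$ optimal in (12), equations (14) and (15) give a symmetric $\widehat L$ such that

$$\mathbb E\|\widehat L-D^\top Q(BB^\top)D\|\le Ce_d(1+e_m)^k.$$

If $n\le p$, then $e_s\le2\sqrt{ps}/n$. The bound is then at most $C[n_0/n+(n_k/n)^{k+1}]\le C/C_0$, since $n_0\le n_k$. If $n>p$, then $e_m\le2$ and $e_d\le2/\sqrt{C_0}$. Apply Proposition 2 with $e=\omega q^k/2$. □

### A.4 PROOF OF THEOREM 3

In any dimension, let $J$ range over the matrices $e_ae_b^\top-e_be_a^\top$ with $a<b$, where $e_a$ are the coordinate vectors. Direct summation gives

$$\sum_JJUJ=U^\top-\operatorname{tr}(U)I,\qquad\sum_J\operatorname{tr}(JU)\operatorname{tr}(JV)=\operatorname{tr}\big(U(V^\top-V)\big).\tag{16}$$

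Put $\Pi_\pm=O(v_\pm v_\pm^\top\otimes I)O^\top$ and $h=\Pi_+-\Pi_-$. Given $(O,P)$, the columns of $D$ are jointly centered Gaussian, with

$$\mathbb E[D_aD_b^\top\mid O,P]=N_0^{-1}(\mathbf 1_{a=b}\,\Pi_-+P_{ab}\,h).\tag{17}$$

Write the observed forecast in two stages, using independent standard Gaussian matrices $\xi',\xi$:

$$D'=D+\xi'/\sqrt{2n},\qquad\widehat D=D'+\xi/\sqrt{2n}.$$

Define $\bar h=\mathbb E[h\mid\widehat X,D',P]$. It is symmetric and has bounded norm, and $\xi$ is independent of $(\bar h,P)$.

**Step 1: the overlap is controlled by $\bar h$.** Let $\psi(P)=\mathbb E[\widehat P\mid P]$. It is smooth because the Gaussian covariances are uniformly nondegenerate. In this step, $\partial_J$ is the derivative along $P\mapsto e^{tJ}Pe^{-tJ}$ at $t=0$. By (16),

$$\sum_J\partial_J^2P=\sum_J[J,[J,P]]=-2d\Big(P-\frac rdI\Big).$$

The law of $P$ is invariant under these rotations. Integration by parts therefore gives

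$$\mathbb E\Big\langle\widehat P,P-\frac rdI\Big\rangle=\frac1{2d}\sum_J\mathbb E\langle\partial_J\psi(P),[J,P]\rangle.\tag{18}$$

For a bounded function $\phi(\widehat X,\widehat D)$, let $\bar\phi(\widehat X,D')$ be its average over $\xi$. This average is smooth in $D'$ with bounded derivatives. Differentiating a Gaussian expectation with respect to the covariance (17) yields

$$\partial_J\mathbb E[\phi\mid P]=\frac1{2N_0}\mathbb E\Big[\sum_{a,b,i,l}[J,P]_{ab}\,h_{il}\,\frac{\partial^2\bar\phi}{\partial D'_{ia}\,\partial D'_{lb}}\ \Big|\ P\Big].$$

The derivatives depend only on $(\widehat X,D')$, so $h$ may be replaced by $\bar h$. Now integrate by parts twice in $\xi$. The diagonal correction vanishes because $\operatorname{tr}[J,P]=0$, and we obtain

$$\partial_J\mathbb E[\phi\mid P]=\frac n{N_0}\mathbb E\big[\phi\,\langle[J,P],\xi^\top\bar h\xi\rangle\ \big|\ P\big].$$

Apply this to the entries of $\widehat P$, averaged over any internal randomization. The right side of (18) becomes

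$$\frac n{2dN_0}\,\mathbb E\sum_J\langle[J,P],\widehat P\rangle\,\langle[J,P],\xi^\top\bar h\xi\rangle.$$

For symmetric $U$, (16) gives $\sum_J\langle[J,P],U\rangle^2=4\|PU(I-P)\|_{\mathrm F}^2$. For $U=\widehat P$, this is at most $4\min(r,d-r)\le8\nu$. For $U=\xi^\top\bar h\xi$, its expectation is $4r(d-r)\mathbb E\|\bar h\|_{\mathrm F}^2$. Cauchy–Schwarz gives

$$\mathbb E\langle\widehat P,P\rangle-\frac{r^2}d\le3\ell\rho\,\nu\sqrt{\mathbb E\|\bar h\|_{\mathrm F}^2/d}.$$

It remains to prove

$$\mathbb E\|\bar h\|_{\mathrm F}^2\le C(N\rho^j+d).\tag{19}$$

**Step 2: an identity for the posterior rotation.** Put $\theta=\sqrt\rho$, $\tau=N^{-1}\operatorname{tr}$ and $Y_i=\theta\widehat X_i=\theta X_i+Z_i$. The entries of $Z_i$ have variance $1/N$, so every fixed moment of $\|Y_i\|$ is bounded. Also put

$$\Sigma_\pm=\frac{\Pi_\pm}{N_0}+\frac I{2n},\qquad R_+=D'PD'^\top,\qquad R_-=D'(I-P)D'^\top .$$

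Neither $\|X_i\|_{\mathrm F}$ nor $\det\Sigma_\pm$ depends on $O$. Given $(\widehat X,D',P)$, the log density of $O$ relative to Haar measure is therefore, up to a constant,

$$N\theta\sum_i\operatorname{tr}(Y_i^\top X_i)-\frac12\sum_\pm\operatorname{tr}(\Sigma_\pm^{-1}R_\pm).$$

From now on, $\partial_J$ is the derivative along $O\mapsto e^{tJ}O$ with $(\widehat X,D',P)$ fixed. The derivative of the log density is $N\operatorname{tr}(J(\theta\Gamma+\Gamma_0))$, where

$$\Gamma=\sum_i[X_i,Y_i^\top],\qquad\Gamma_0=-\frac1{2N}\sum_\pm[\Sigma_\pm^{-1},R_\pm].$$

Since $\|\Sigma_\pm^{-1}\|\le2n$, we have $\|\Gamma_0\|_*\le2\rho\|D'\|_{\mathrm F}^2$. The $L^2$ norm of $\|D'\|_{\mathrm F}^2$ is at most $Cd(1+1/\rho)$. Thus

$$(\mathbb E\|\Gamma_0\|_*^2)^{1/2}\le Cd.\tag{20}$$

Call $X_i,X_i^\top,h$ *hidden letters*, and call $Y_i,Y_i^\top,\bar h$ *visible letters*. Consider a word $W=a_1b_1\cdots a_tb_t$. Here each $a_l$ is a nonempty product of hidden letters, and each $b_l$ is a nonempty product of visible letters. Then $\partial_Ja_l=[J,a_l]$ and $\partial_Jb_l=0$. Invariance of Haar measure gives

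$$\mathbb E\big[\operatorname{tr}(J\partial_JW)+N\operatorname{tr}(JW)\operatorname{tr}(J(\theta\Gamma+\Gamma_0))\big]=0.$$

Sum over $J$ and divide by $N^2$. The derivative $\partial_JW$ inserts $J$ before, or $-J$ after, one hidden block. By (16), inserting $J$ at a cut $W=UU'$ contributes $-\tau(U)\tau(U')+N^{-1}\tau(U^\top U')$. The cut before $a_1$ has $U=I$ and $U'=W$. Isolating it, and using (20), we get

$$\mathbb E\tau(W)=\sum_{W=UU'}\pm\,\mathbb E[\tau(U)\tau(U')]+\theta\,\mathbb E\tau\big(W(\Gamma^\top-\Gamma)\big)+O_W(d/N).\tag{21}$$

The sum is over the $2t-1$ interior block boundaries, so both $U$ and $U'$ are shorter than $W$.

**Step 3: factorization.** Suppose a word $U$ does not contain $\bar h$. Conjugate all its letters by $O^\top$. The hidden letters become deterministic, and the matrices $O^\top Z_iO$ still have independent $N(0,1/N)$ entries. As a function of these entries, $\tau(U)$ has gradient norm at most $C_UN^{-1/2}(1+\max_i\|Z_i\|)^{|U|}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\tau(U)\le C_U/N^2$. Hence, if at least one of $U,U'$ omits $\bar h$,

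$$\mathbb E[\tau(U)\tau(U')]=\mathbb E\tau(U)\,\mathbb E\tau(U')+O(1/N).\tag{22}$$

**Step 4: induction.** Let $\sigma=(\mathbb E\tau(\bar h^2))^{1/2}$. For a word $W$ containing $\bar h$ at most once, set $\sigma_W=\sigma$ if it contains $\bar h$, and $\sigma_W=1$ otherwise. Cauchy–Schwarz gives

$$|\mathbb E\tau(W)|\le C_W\sigma_W.\tag{23}$$

We claim the following for $0\le s\le j$. If $W$ contains $h$ exactly once, $\bar h$ at most once, and at most $j-s$ letters of the form $X_i$ or $X_i^\top$, then

$$|\mathbb E\tau(W)|\le C_W(\theta^s\sigma_W+d/N).\tag{24}$$

The case $s=0$ is (23). Let $s\ge1$, assume the claim for $s-1$, and induct on the length of $W$.

If $W$ has no visible letter, cyclicity of the trace gives

$$\tau(W)=\ell^{-1}\big(v_+^\top w(X^0)v_+-v_-^\top w(X^0)v_-\big)$$

for a word $w$ of length less than $j$. This is zero by (6).

Otherwise, rotate $W$ cyclically into the form of Step 2 and apply (21). Each word in $W(\Gamma^\top-\Gamma)$ has exactly one additional $X$-letter. The claim for $s-1$ bounds that term by $C\theta(\theta^{s-1}\sigma_W+d/N)$.

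For each cut, (22) applies because $\bar h$ occurs at most once. The factor containing $h$ is shorter than $W$ and has at most $j-s$ $X$-letters, so it obeys (24). The other factor obeys (23). Since $\sigma_U\sigma_{U'}=\sigma_W$ and $\sigma$ is bounded, their product is at most $C(\theta^s\sigma_W+d/N)$. This proves the claim.

Finally, take $W=h\bar h$ and $s=j$. Then

$$\sigma^2=\mathbb E\tau(h\bar h)\le C(\theta^j\sigma+d/N),$$

so $\sigma^2\le C(\rho^j+d/N)$. This is (19). □

### A.5 APPROXIMATION DUALITY AND THEOREM 5(ii)

**Lemma 7 (Extremal pair).** *Let $(\mathcal C,F)$ be admissible and $\delta>0$. There are $X^0\in\mathcal C$ and unit vectors $v_\pm$ that match below order $k+1$ and satisfy*

$$v_+^\top v_-=v_+^\top F(X^0)v_-=0,\qquad\gamma:=f_+-f_-\ge\max(0,2E_k-\delta),$$

*where $f_\pm=v_\pm^\top F(X^0)v_\pm$.*

*Proof.* For $X\in\mathcal C$ and a unit vector $v$, record $y=(v^\top w(X)v)_{1\le|w|\le k}$ and $t=v^\top F(X)v$. The set $\mathcal K$ of all such pairs $(y,t)$ is bounded. It is convex, as is seen by using $X\oplus X'$ and $\sqrt\lambda\,v\oplus\sqrt{1-\lambda}\,v'$.

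The function $\chi(y)=\sup\{t:(y,t)\in\mathcal K-\mathcal K\}$ is finite and concave on a symmetric convex set. Zero lies in the relative interior of that set, so $\chi$ has a supergradient $b$ there. Thus $t-b\cdot y$ has oscillation at most $\chi(0)$ on $\mathcal K$. For some constant $b_0$, it follows that $|t-b\cdot y-b_0|\le\chi(0)/2$ on $\mathcal K$.

Let $Q$ be the symmetric part of the polynomial with coefficients $(b_0,b)$. Then $\|F-Q\|\le\chi(0)/2$ on $\mathcal C$, so $\chi(0)\ge2E_k$. Choose two points of $\mathcal K$ with equal $y$ whose $t$-coordinates differ by at least $\max(0,2E_k-\delta)$. Let $X^0$ be the direct sum of their systems, with $v_\pm$ supported on the two summands. □

Use this pair in (7), with both vectors multiplied by $\sqrt{1-\delta}$. If $N_0\ge C_\delta d$, the event $\|G^\top G-I\|\le\delta$ has probability at least $1-\delta$. Admissibility and the orthogonality in Lemma 7 give

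$$D^\top F(X)D=(1-\delta)\big[f_+PG^\top GP+f_-(I-P)G^\top G(I-P)\big].$$

The same formula with $f_\pm=1$ gives $D^\top D$. On that event, therefore,

$$\|D\|\le1,\qquad\|D^\top F(X)D-f_-I-\gamma P\|\le C\delta.\tag{25}$$

We will use the following deduction twice. Suppose $\mathbb E\langle\widehat P,P\rangle\le r^2/d+\delta\nu$. Suppose also that $\|L-f_-I-\gamma P\|\le C\delta$ on an event $\Omega$ of probability at least $1-2\delta$. On $\Omega$, (13) gives

$$\mathcal E(L,\widehat P)\ge\langle L,P-\widehat P\rangle\ge\gamma\langle P,P-\widehat P\rangle-4C\delta\nu.$$

The variable $\langle P,P-\widehat P\rangle$ is at most $4\nu$ and has mean at least $(1-\delta)\nu$. Hence

$$\mathbb E[\mathbf 1_\Omega\,\mathcal E(L,\widehat P)]\ge\nu(2E_k-C'\delta).\tag{26}$$

**Proof of Theorem 5(ii).** Take $N=\ell\lfloor p/\ell\rfloor\ge p/2$. Pad $X$ with copies of a fixed size-one system, and pad $D$ with zero rows. The added observations are independent of the rest and amount to randomization of the rule.

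If $n\le\bar n_{k+1}/C_0$, then $\rho\le(2/C_0)(d/p)^{1/(k+3)}$. Theorem 3 with $j=k+1$ gives the required overlap bound for large $C_0$. On the event in (25), the system belongs to the parameter class. Since the excess is nonnegative, (26) bounds the worst-case risk from below. □

### A.6 ADDING OUTPUTS: PROOF OF THEOREM 1(ii)

For a symmetric $X\in\mathbb R^{N\times N}$ with $\|X\|\le1$, and $V\in\mathbb R^{N\times d}$, put

$$R=\frac\beta2(I+X),\qquad U=R^{1/2}V,\qquad
\Psi=\begin{pmatrix}\frac\beta2I&\frac\beta2X&U/\sqrt2\\ \frac\beta2X&\frac\beta2I&U/\sqrt2\\ U^\top/\sqrt2&U^\top/\sqrt2&I\end{pmatrix}.$$

We will realize $\Psi$ approximately as $[B,D]^\top[B,D]$, with $2N$ actions. Further actions are given zero columns.

**Lemma 8 (Simulating many outputs).** *Fix $\beta$ and $\delta$. There is $c>0$ such that, if $N+d\le cp$ and $n\le cp$, a randomized map $\Phi$ with the following property exists. Let $\|X\|,\|V\|\le1$, and let $(\widehat X,\widehat U)$ observe $(X,U)$ at precision $n'=n^2/(cp)$. Then $\Phi(\widehat X,\widehat U)$ can be coupled with a random system $(B,D)$ having $p$ outputs, and an observation $(\widehat B,\widehat D)$ of it at precision $n$, so that with probability at least $1-\delta$,*

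$$\Phi(\widehat X,\widehat U)=(\widehat B,\widehat D),\qquad(B,D)\in\Theta_\beta,$$
$$\|[B,D]^\top[B,D]-\Psi\|\le C\delta,\qquad\|L-V^\top\varphi(R)V\|\le C\delta.$$

*The map $\Phi$ does not depend on $(X,V)$, and $C$ depends only on $\beta$.*

*Proof.* **The target Gram matrix.** In sum and difference coordinates for the first two blocks, $\Psi$ is the direct sum of $\beta I-R$ and $\left(\begin{smallmatrix}R&U\\U^\top&I\end{smallmatrix}\right)$. Thus $\Psi\succeq0$, and its action block has norm at most $\beta$. Formula (1), evaluated at this Gram matrix, gives

$$U^\top(I+R)^{-1}U=V^\top\varphi(R)V.$$

That formula is Lipschitz on bounded sets of positive semidefinite Gram matrices. The last assertion of the lemma therefore follows from the preceding one.

Put $\lambda=\min(1,\beta)/2$ and $\Psi_0=(1-\delta)\Psi+\delta\lambda I$. Any symmetric matrix within $\delta\lambda$ of $\Psi_0$ is positive semidefinite, with action block at most $\beta I$ and forecast block at most $I$. Write $\Psi_0=\Delta+T+T^\top$, where $\Delta$ is its known block diagonal and $T$ is strictly block upper triangular.

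**A recursion with the correct law.** Let $\alpha=n/p$. Define a matrix $Y=[Y_1,Y_2,Y_3]$ with $p$ rows by

$$Y=\alpha YT+\mathcal N,\tag{27}$$

where the rows of $\mathcal N$ are independent $N(0,I+\alpha\Delta)$. The rows of $Y$ are independent centered Gaussians with covariance

$$(I-\alpha T)^{-\top}(I+\alpha\Delta)(I-\alpha T)^{-1}=I+\alpha\Psi_1,\qquad\|\Psi_1-\Psi_0\|\le C\alpha.$$

For small $c$, we have $\|\Psi_1-\Psi_0\|\le\delta\lambda/2$, so $\Psi_1\succeq0$. Hence $Y/\sqrt n$ has exactly the law of an observation at precision $n$ of

$$[B,D]=p^{-1/2}Z\Psi_1^{1/2},$$

where $Z$ is standard Gaussian. Draw $(B,D)$ from its conditional law given this observation. For small $c$, (G2) shows that with probability at least $1-\delta$, the Gram matrix of $[B,D]$ is within $\delta\lambda$ of $\Psi_0$ and $\|Y\|^2\le4p$.

**Simulating the recursion.** By splitting $\widehat U$, rescaling and adding noise, we obtain independent observations $\widehat T_{12},\widehat T_{13},\widehat T_{23}$ at precision $4n^2/p$, provided $c$ is small. Equation (27) generates the blocks in order:

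$$Y_b=\alpha Y_{<b}T_{<b,b}+\mathcal N_b.$$

The first block needs no data. For $b=2,3$, use $\widehat T_{<b,b}$ in place of $T_{<b,b}$. Its noise is independent of $Y_{<b}$. Given $Y_{<b}$, the substitution adds independent Gaussian columns with covariance $Y_{<b}Y_{<b}^\top/(4p)$.

If $\|Y_{<b}\|^2\le4p$, add independent Gaussian columns with covariance $I-Y_{<b}Y_{<b}^\top/(4p)$. Then add independent Gaussian rows with covariance $\alpha\Delta_{bb}$. The total noise has exactly the law of $\mathcal N_b$.

If the norm condition fails, $\Phi$ returns zero. For the coupling, we then complete $Y$ using the true $T$ and fresh noise. Otherwise $\Phi$ returns $Y/\sqrt n$. In either case $Y$ has the law (27), and $\Phi=Y/\sqrt n$ whenever $\|Y\|^2\le4p$. □

**Proof of Theorem 1(ii).** Symmetric contractions, with $F(X)=\varphi(\frac\beta2(I+X))$, form an admissible pair. By the spectral theorem and (12), this pair has $2E_k=\omega q^k$. Draw the prior of Appendix A.5, and call its forecast matrix $V$. Choose $N$ to be the largest multiple of $\ell$ not exceeding $\min(1,c)\,m/2$. For large $C_0$, the size conditions of Lemma 8 and of (25) hold.

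Let $R_0=\frac\beta2(I+X^0)$. The pair $(X,U)$ is itself of the form (7), with vectors $\sqrt{1-\delta}\,R_0^{1/2}v_\pm$. These match below order $k$, because $R_0^{1/2}(X^0)^iR_0^{1/2}$ is a polynomial of degree $i+1$ in $X^0$. Moreover,

$$\rho=\frac{n'}N\le\frac{C_\delta\,n^2}{pm}\le\frac{C_\delta}{C_0^2}\Big(\frac dm\Big)^{1/(k+2)}.$$

Given any encoder rule for $p$ outputs, compose it with $\Phi$. For large $C_0$, Theorem 3 with $j=k$ bounds the expected overlap of the composition by $r^2/d+\delta\nu$.

Let $\Omega$ be the intersection of the events in (25) and Lemma 8. It has probability at least $1-2\delta$. On $\Omega$, the composition agrees with the original rule applied to $(\widehat B,\widehat D)$, the system lies in $\Theta_\beta$, and $\|L-f_-I-\gamma P\|\le C\delta$. Inequality (26) now proves the lower bound. By Weyl's inequality, the gap on $\Omega$ is at least $\gamma-2C\delta$, so the same argument applies to the restricted class. □

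### A.7 PROOF OF THEOREM 4

**(i)** Rotate the features so that $P$ keeps the first $r$ coordinates, and give the other features zero forecast. The corresponding columns of a controller can only reduce its saving. We may therefore work with $r$ features and aim for $L$ close to $\omega I_r$.

On $\Theta_\beta$ we have $\|B^\top D\|_{\mathrm F}\le\sqrt{\beta r}$. Thus $\mathcal V(T)<0$ whenever $\|T\|_{\mathrm F}>2\sqrt{\beta r}$. Replacing such outputs by zero only helps the rule, so assume $\|\widehat T\|_{\mathrm F}\le2\sqrt{\beta r}$.

Apply Lemma 8 with $N=\lfloor\min(1,c)m/2\rfloor$, $X=I$, and $V\in\mathbb R^{N\times r}$ having independent $N(0,(1-\delta)/N)$ entries. Then $U=\sqrt\beta\,V$. Let $\bar U$ stack two copies of $U/\sqrt2$, padded with zeros to $m$ rows. By (G2) and the lemma, there is an event $\Omega$ of probability at least $1-2\delta$ on which the simulation is exact and

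$$(B,D)\in\Theta_\beta,\qquad\|L-\omega I\|\le C\delta,\qquad\|B^\top D-\bar U\|\le C\delta.$$

Let $\Omega_1\supseteq\Omega$ be the event that the first two conditions hold. It depends only on $(B,D)$. Let $\widetilde T$ be the rule applied to the output of $\Phi$. Use $\mathcal V(T)\le2\langle T,B^\top D\rangle$, together with Cauchy–Schwarz off $\Omega$, to get

$$\mathbb E[\mathbf 1_{\Omega_1}\mathcal V(\widehat T)]\le2\,\mathbb E\langle\widetilde T,\bar U\rangle+C\sqrt\delta\,r.$$

Each entry of $U$ has variance $v\le\beta/N$. Its posterior mean has variance $v^2/(v+1/n')\le v^2n'$. Thus $\mathbb E\|\mathbb E[U\mid\widehat U]\|_{\mathrm F}^2\le\beta^2rn'/N$, and

$$\mathbb E\langle\widetilde T,\bar U\rangle\le2\beta^{3/2}r\sqrt{n'/N}\le C_\delta\,r/C_0.$$

Divide by $\Pr(\Omega_1)\ge1/2$. For small $\delta$ and large $C_0$, some system satisfying the conditions of $\Omega_1$ has expected saving at most $\eta r$.

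**(ii)** By (15) with $s=m+d$, the Gram matrix of $[B,D]$ can be estimated with expected operator error at most $C/\sqrt{C_0}$. Choose a nearest Gram matrix of a system in $\Theta_\beta$, which at most doubles the error, and use its optimal controller. The map from the Gram matrix to $T_*$ is bounded and Lipschitz on this set. This proves the claim. □

### A.8 FEEDBACK: THE LOSS IDENTITY AND COROLLARY 6

**Loss identity.** Put $H=I+B^\top SB$, $K=H^{-1}B^\top S$ and $M=S-F$. Then $F=K^\top HK$, $0\preceq M\preceq S$ and $A^\top MA=S-I$. For $z'=\zeta+Bu$, completing the square gives

$$z'^\top Sz'+\|u\|^2=\zeta^\top M\zeta+\|H^{1/2}(u+K\zeta)\|^2.\tag{28}$$

Take $\zeta=Az_t+Dx_t$, take expectations, and average over time. For any policy with bounded state second moments, the terms in $S-I$ telescope. The average cost is $\operatorname{tr}(D^\top MD)$ plus the average of

$$\mathbb E\|H^{1/2}(u_t+KAz_t+KDx_t)\|^2.$$

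The vector $(I-P)x_t$ is centered and independent of the controller's information. This expectation is therefore at least $\operatorname{tr}(D^\top FD(I-P))$. The stabilizing policy $u_t=-K(Az_t+DPx_t)$ attains that value.

**Admissibility and the lower bound in (11).** Uniqueness of the stabilizing solution shows that $S$ and $F$ respect direct sums and orthogonal conjugation. Also $\|F\|\le\bar s$, and the scalar pair $(0,0)$ lies in the class.

For scalar pairs $(0,b)$ with $b^2\le\beta$, we have $F=\varphi(b^2)$. A polynomial approximation in $b$ can be made even without increasing its error. Equation (12) then gives $2E_k\ge\omega q^{\lfloor k/2\rfloor}$.

**The upper bound in (11).** On square-summable sequences $(z_{t+1},u_t)_{t\ge0}$, with $z_0=0$, define

$$(\mathcal T(z,u))_t=z_{t+1}-Az_t-Bu_t.$$

Then $\|\mathcal T\|^2\le\mu:=(1+a)^2+\beta$. Summing (28) shows that the least squared norm of a solution of $\mathcal T(z,u)=(\zeta_0,0,0,\dots)$ is $\zeta_0^\top M\zeta_0$. It is attained by $u_t=-K\zeta_t$, where $\zeta_t=Az_t$ for $t\ge1$.

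Along this solution, $c_t=\zeta_t^\top M\zeta_t$ satisfies

$$c_t-c_{t+1}=\|z_{t+1}\|^2+\|u_t\|^2,\qquad c_{t+1}\le(\bar s-1)\|z_{t+1}\|^2.$$

Hence $c_t\le\bar s(1-1/\bar s)^t\|\zeta_0\|^2$. Superposing shifted solutions gives a right inverse of $\mathcal T$. By Young's inequality, its norm is at most

$$\sum_{t\ge0}\sqrt{\bar s}\,(1-1/\bar s)^{t/2}\le2\bar s^{3/2}.$$

The spectrum of $\mathcal H=\mathcal T\mathcal T^*$ thus lies in $[1/(4\bar s^3),\mu]$. The least-norm formula gives

$$M=(\mathcal H^{-1})_{00}=\frac1\mu\sum_{i\ge0}\big((I-\mathcal H/\mu)^i\big)_{00}.$$

The operator $\mathcal H$ is block tridiagonal, and its blocks are fixed polynomials of degree at most two in $A,B$ and their transposes. The $i$th summand is therefore a fixed polynomial of degree at most $2i$. The series converges geometrically, uniformly over the class. Since $F=I+A^\top MA-M$, truncation proves the upper bound.

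**Precision.** For the stated $\epsilon$ and $k$, we have $2E_k<\epsilon<2E_{k-1}$. Apply Theorem 5(i) at order $k$ and Theorem 5(ii) at order $k-1$. Both thresholds are constant multiples of $\bar n_k$. The order of $k$ follows from (11). □

## B RELATED WORK AND ATTRIBUTION

**Decision-sensitive compression.** The weighted low-rank problem for known models is due to Cheng et al. (2021). We take the Gaussian model with learned actuation, and the device of granting the true controller after selection, from Anonymous (2026). That paper proves a lower bound of order $\min\{n^{-1/2},(\gamma n)^{-1}\}$ at gap $\gamma$ in fixed dimension. Theorem 1 concerns growing dimensions, where the excess can stay constant despite a constant gap. Tian et al. (2026) learn latent states for partially observed control from costs, and Lee et al. (2023) give lower bounds for learning regulators. Our target is the loss of the encoder alone, below the threshold for control.

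**Estimating a value before learning a model.** The closest statistical precedent is Kong & Valiant (2018). They estimate unexplained variance from sublinearly many samples by polynomial approximation. Their upper and lower bounds have a dimension exponent of the form $1-\Theta(1/\log(1/\epsilon))$ in the well-conditioned case. Kong et al. (2020) apply this approach to optimal values of contextual bandits. Thépaut & Verzelen (2021) treat Schatten norms in additive Gaussian noise. The scale $\sqrt{pm}$ appears in their work and in singular-subspace estimation (Cai & Zhang, 2018). Our unbiased polynomial estimates follow this line. The additions here are a subspace-valued target with growing $d$ and $r$, exact leading constants at every step, and functions of noncommuting matrices.

**Proof techniques.** Duality between moment matching and polynomial approximation is classical (Lepski et al., 1999; Cai & Low, 2011), and Lemma 7 adapts it to matrix words. Fanizza et al. (2026) use moment-matched Haar ensembles for lower bounds on quantum spectrum estimation. Step 1 of Appendix A.4 is in the spirit of the van Trees inequality (Gill & Levit, 1995). Equation (21) is a Schwinger–Dyson equation of the kind studied by Collins et al. (2009), applied here to words that contain a posterior mean. Gaussian splitting and log-determinant regularization are standard. Sampling a projector with a prescribed mean follows Warmuth & Kuzmin (2008).
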